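# Online Kernel Learning under Evolving Features: The Exact Minimax Regret and the Price of an Unknown Schedule

Claude

*Autonomous unpublished manuscript*

This paper strengthens the regret bound that Zhou, Yin and Wang [1] give for their kernel method OLEF-KL. For the Gaussian kernel, we determine the minimax regret **exactly** for every feature schedule announced in advance. When the schedule is unknown and evolves $N$ times, the best achievable multiple of this value is **$\sqrt{\ln N}+O(1)$**. A polynomial-time learner attains that multiple, and its guarantee is below that of [1] for all parameter values.

## CONTENTS

- S1 Symbols and Description
- S2 Theoretical Proofs
- S3 Comparison Results
- S4 Time Analysis
- References

## S1. SYMBOLS AND DESCRIPTION

| Symbols | Description | Symbols | Description |
|---|---|---|---|
| $\mathbb T=\{1,\dots,T\}$ | Rounds. | $\mathbf d_t$ | Finite, nonempty feature set of round $t$. |
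| $\mathbf x_t\in\mathbb R^{\mathbf d_t}$ | Sample, padded with zeros. | $y_t,\hat y_t$ | Label and real-valued prediction. |
| $\mathcal L_t=\mathcal L(\cdot,y_t)$ | Convex, $L$-Lipschitz loss. | $\mathcal K,\mathcal H$ | Kernel and its Hilbert space. |
| $N$ | Number of feature evolutions. | $T_N$ | Round of the last evolution ($1$ if $N=0$). |
| $M$ | Number of distinct inclusion-maximal sets $\mathbf d_t$. | $Q$ | $\min\{N+1,M^2\}$. |
| $g_t$ | Part of a hypothesis $g$ visible at round $t$. | $H$ | Bound on the norm of each $g_t$. |
| $V,U$ | Complexities of the schedule and of the stream, Eq.(S3). | $\ln_+$ | $\max\{0,\ln\}$. |

## S2. THEORETICAL PROOFS

We prove three propositions here. The first gives the minimax regret for an announced schedule. The second bounds the regret without that knowledge, and the third shows that the extra factor is necessary.

### A. Setting

At round $t$ the learner sees $\mathbf d_t$ and $\mathbf x_t$, predicts $\hat y_t$, and receives $y_t$. The *schedule* $(\mathbf d_1,\dots,\mathbf d_T)$ is arbitrary, so features may vanish and return. A *period* is a maximal run of rounds with the same feature set. There are $N+1$ periods, and $M\le N+1$.

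Proposition 1 of [1] states the regret bound

$$\frac{H^2}{2\eta}+\eta L^2T+NLHT_N+\eta NL^2T_N^2 . \tag{S1}$$

It is sublinear only if $NT_N=o(T)$.

**Kernels.** We assume $\mathcal K(\mathbf x_t,\mathbf x_t)\le1$. Fix a countable orthonormal basis $(\phi_\alpha)$ of $\mathcal H$, so that $\mathcal K(\mathbf x,\mathbf x')=\sum_\alpha\phi_\alpha(\mathbf x)\phi_\alpha(\mathbf x')$. Each index $\alpha$ comes with a set $A_\alpha$ of required features: $\phi_\alpha(\mathbf x)=0$ whenever $x_i=0$ for some $i\in A_\alpha$.

Any separable $\mathcal H$ qualifies with $A_\alpha=\emptyset$. For linear and polynomial kernels we use scaled monomials. For the Gaussian kernel $e^{-\|\mathbf x-\mathbf x'\|^2/\sigma}$, the default in [1], we always use the basis of [2], indexed by finitely supported multi-indices:

$$\phi_\alpha(\mathbf x)=e^{-\|\mathbf x\|^2/\sigma}\prod_i\frac{(\sqrt{2/\sigma}\,x_i)^{\alpha_i}}{\sqrt{\alpha_i!}},\qquad A_\alpha=\{i:\alpha_i>0\}. \tag{S2}$$

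In this case $\alpha\mapsto\phi_\alpha(\mathbf x)^2$ is the law of independent Poisson variables with means $2x_i^2/\sigma$.

**Comparators.** The hypotheses $g_t$ must be linked, since unrelated ones can fit every label. The telescoping argument of [1] treats them as one hypothesis. Accordingly, for $g=\sum_\alpha b_\alpha\phi_\alpha$ we define

$$g_t=\sum_{\alpha:A_\alpha\subseteq\mathbf d_t}b_\alpha\phi_\alpha,\qquad \mathcal G=\{g\in\mathcal H:\|g_t\|\le H\text{ for all }t\},$$

$$\operatorname{Reg}(g)=\sum_t\mathcal L_t(\hat y_t)-\sum_t\mathcal L_t(g_t(\mathbf x_t)).$$

Note that $g_t(\mathbf x_t)=g(\mathbf x_t)\in[-H,H]$. For the Gaussian kernel, $\|g_t\|$ is the kernel norm of the restriction of $g$ to $\mathbb R^{\mathbf d_t}$ [2]. The class $\mathcal G$ contains the ball $\|g\|\le H$, and it can contain hypotheses of norm $H\sqrt M$.

**Complexities.** Put

$$C_t=\{\tau:\mathbf d_t\subseteq\mathbf d_\tau\},\qquad I_\alpha=\{\tau:A_\alpha\subseteq\mathbf d_\tau\},\qquad n_\alpha=\sum_t\phi_\alpha(\mathbf x_t)^2 .$$

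Indices with $n_\alpha=0$ affect no prediction and are omitted from sums. With $\lambda$ ranging over probability distributions on $\mathbb T$, define

$$V^2=\min_\lambda\sum_{t}\frac1{\lambda(C_t)},\qquad U^2=\min_\lambda\sum_\alpha\frac{n_\alpha}{\lambda(I_\alpha)} . \tag{S3}$$

For every nonnegative measure $\mu$ on $\mathbb T$ and every $g\in\mathcal G$,

$$\sum_\alpha b_\alpha^2\,\mu(I_\alpha)\le\sum_t\mu(\{t\})\|g_t\|^2\le H^2\mu(\mathbb T),\qquad \sum_\alpha\frac{n_\alpha}{\mu(I_\alpha)}\le\sum_t\frac1{\mu(C_t)} . \tag{S4}$$

The last inequality holds because $\phi_\alpha(\mathbf x_t)\ne0$ implies $I_\alpha\supseteq C_t$, and $\sum_\alpha\phi_\alpha(\mathbf x_t)^2\le1$. In particular, $V\ge\max\{U,\sqrt T\}$.

Suppose that $\mathbb T$ is split into groups $G_i$, each having a round whose feature set contains all the others in the group. Giving that round mass proportional to $\sqrt{|G_i|}$ shows that

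$$V\le\sum_i\sqrt{|G_i|}. \tag{S5}$$

**Two standard reductions.** Let $s_t=-\mathcal L_t'(\hat y_t)/L\in[-1,1]$, where $\mathcal L_t'$ is a subgradient. By convexity,

$$\operatorname{Reg}(g)\le L\sum_ts_t\big(g(\mathbf x_t)-\hat y_t\big). \tag{S6}$$

Our lower bounds use the hinge loss $L\max\{0,H-y\hat y\}$. Each $y_t$ is a uniform sign, independent of everything the learner has seen. The learner's expected loss is then at least $LH$ per round. Hence, for any $g\in\mathcal G$ chosen after the labels,

$$\mathbb E\operatorname{Reg}(g)\ge L\,\mathbb E\sum_ty_tg(\mathbf x_t). \tag{S7}$$

### B. Announced Schedules

Here the minimax regret is the smallest value of $\mathbb E\sup_{g\in\mathcal G}\operatorname{Reg}(g)$ that a possibly randomized learner can guarantee, over all admissible losses and all data not announced to it.

**Proposition 1:** Fix any schedule.

1. If the schedule is announced, the minimax regret is at most $LHV$. For the Gaussian kernel it equals $LHV$.
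2. If the samples are also fixed and announced, the minimax regret lies between $LHU/\sqrt2$ and $LHU$.

**Proof 1 (Proof of Proposition 1):**

Each objective in Eq.(S3) involves finitely many distinct subsets of $\mathbb T$. It is lower semicontinuous and finite at the uniform distribution, so it has a minimizer with positive denominators. At the minimizer, the derivative toward the point mass at any $\tau$ is nonnegative. For the respective minimizers, this says

$$\sum_{t:\tau\in C_t}\frac1{\lambda(C_t)^2}\le V^2,\qquad\sum_{\alpha:\tau\in I_\alpha}\frac{n_\alpha}{\lambda(I_\alpha)^2}\le U^2 . \tag{S8}$$

*Upper bounds.* Start from $w_{1,\alpha}=0$, predict $\sum_\alpha w_{t,\alpha}\phi_\alpha(\mathbf x_t)$, and update $w_{t+1,\alpha}=w_{t,\alpha}+\eta_\alpha s_t\phi_\alpha(\mathbf x_t)$. Telescoping $(w_{t,\alpha}-b_\alpha)^2$ in Eq.(S6) gives

$$\operatorname{Reg}(g)\le\frac L2\sum_\alpha\Big(\frac{b_\alpha^2}{\eta_\alpha}+\eta_\alpha n_\alpha\Big).$$

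Take $\eta_\alpha=H/(V\lambda(I_\alpha))$, where $\lambda$ is the minimizer for $V$. These rates depend only on the schedule, and Eq.(S4) bounds the right side by $LHV$. The same choice with $U$ and its minimizer gives $LHU$. The case $U=0$ is trivial.

*Lower bound in part 1.* Let $\mathbf x_t$ equal $Rt$ on every coordinate of $\mathbf d_t$, and set

$$e_t=\sum_{\alpha:A_\alpha=\mathbf d_t}\phi_\alpha(\mathbf x_t)\phi_\alpha .$$

The Poisson description gives

$$\|\mathcal K(\mathbf x_t,\cdot)-e_t\|^2=1-\big(1-e^{-2R^2t^2/\sigma}\big)^{|\mathbf d_t|}.$$

Distinct samples are at distance at least $R$. As $R\to\infty$, both $\langle e_\tau,e_t\rangle$ and $e_\tau(\mathbf x_t)$ therefore tend to $\mathbf 1\{\tau=t\}$.

Fix $\gamma\in(0,1)$, put $c_t=H/(V\lambda(C_t))$, and take $g=(1-\gamma)\sum_ty_tc_te_t$. The part $g_\tau$ retains exactly the terms with $\tau\in C_t$. By Eq.(S8),

$$\lim_{R\to\infty}\|g_\tau\|^2=(1-\gamma)^2\sum_{t:\tau\in C_t}c_t^2\le(1-\gamma)^2H^2 .$$

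For large $R$, we thus have $g\in\mathcal G$ for all $2^T$ label vectors. Moreover,

$$\sum_ty_tg(\mathbf x_t)\to(1-\gamma)\sum_tc_t=(1-\gamma)HV.$$

Apply Eq.(S7) and let $\gamma\to0$.

*Lower bound in part 2.* With the minimizer for $U$, take

$$b_\alpha=\frac{H\sqrt{n_\alpha}}{U\lambda(I_\alpha)}\operatorname{sign}\Big(\sum_ty_t\phi_\alpha(\mathbf x_t)\Big).$$

Eq.(S8) gives $g\in\mathcal G$. The sharp Khintchine inequality [3] states that $\mathbb E|\sum_ty_ta_t|\ge(\frac12\sum_ta_t^2)^{1/2}$ for real $a_t$. It yields

$$\mathbb E\sum_ty_tg(\mathbf x_t)\ge\frac H{\sqrt2\,U}\sum_\alpha\frac{n_\alpha}{\lambda(I_\alpha)}=\frac{HU}{\sqrt2}.$$

Eq.(S7) gives the claim. ■

**Remark 1:** Applying Eq.(S5) to the periods gives

$$V\le\sqrt{T-T_N+1}+\sqrt{N(T_N-1)}.$$

Equality holds when the periods have pairwise incomparable feature sets and the first $N$ have equal length. The worst-case cost of evolution therefore grows as $\sqrt{NT_N}$, whereas Eq.(S1) charges at least $NT_N$.

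### C. Unknown Schedules

The rates in Proof 1 depend on the future. To remove this dependence, we give each basis function its own scalar learners, based on the potential

$$\Phi(\theta,n)=n\,E\Big(\frac{\theta^2}{2n}\Big),\qquad E(u)=\sum_{k\ge0}\frac{u^k}{(k+3)!},\qquad\Phi(0,0)=0 .$$

There are $D=1+\lfloor\log_4T\rfloor$ *layers*, numbered $j=0,\dots,D-1$. Layer $j$ is *active* in the first $\lfloor T4^{-j}\rfloor$ rounds of each period. In its $i$-th active round overall, it uses

$$\epsilon_{j,t}=\frac{H\omega_j}{\sqrt i},\qquad\omega_j=\frac1{8(j+1)(j+2)} .$$

Let $\bar\epsilon_j$ be the last value used, and set $\kappa=2H\sqrt T$.

**Algorithm 1** (inputs $T,L,H$). Start with $f_1=0$ and a state $(\theta,n)=(0,0)$ for every pair $(j,\alpha)$. At round $t$:

1. For each active layer $j$ and each $\alpha$, put $v=\phi_\alpha(\mathbf x_t)$ and
$$p_{j,\alpha}=\tfrac12\epsilon_{j,t}\big[\Phi(\theta+v,n+v^2)-\Phi(\theta-v,n+v^2)\big].$$
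Let $\bar p_{j,\alpha}$ be $p_{j,\alpha}$ clipped to $[-\kappa v^2,\kappa v^2]$.
2. Predict any $\hat y_t$ within $H/(8\sqrt T)$ of $f_t(\mathbf x_t)+\sum_{j\text{ active}}\sum_\alpha\bar p_{j,\alpha}$.
3. Compute $s_t$ and set $f_{t+1}=f_t+(H/\sqrt T)\,s_t\mathcal K(\mathbf x_t,\cdot)$.
4. For each pair in step 1, put $\tilde s=0$ if $s_t(p_{j,\alpha}-\bar p_{j,\alpha})>0$, and $\tilde s=s_t$ otherwise. Replace its state by $(\theta+\tilde sv,\,n+v^2)$.

Clipping makes the series in step 2 absolutely convergent. Section S4 shows how to approximate it without storing the states.

**Proposition 2:** On every stream, even an adaptively chosen one, Algorithm 1 satisfies the following for all $g\in\mathcal G$:

$$\operatorname{Reg}(g)\le LHV\big(\sqrt{\ln Q}+15\big), \tag{S9}$$

$$\operatorname{Reg}(g)\le LH\max\{U,\sqrt T\}\big(\sqrt{2\ln M}+15\big), \tag{S10}$$

$$\operatorname{Reg}(g)\le\tfrac54LH\sqrt T+LH(T_N-1). \tag{S11}$$

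If $\|g\|\le H$, the last term of Eq.(S11) can be dropped.

**Proof 2 (Proof of Proposition 2):**

*Step 1: growth of the potential.* We claim that every state satisfies

$$\tfrac12\big[\Phi(\theta+v,n+v^2)+\Phi(\theta-v,n+v^2)\big]\le\Phi(\theta,n)+\tfrac12v^2 . \tag{S12}$$

If $n=0$, then $\theta=0$, and the left side is $v^2E(1/2)\le v^2e^{1/2}/6\le v^2/2$.

For $n>0$, write $u=\theta^2/(2n)$. Comparing coefficients gives

$$\partial_n\Phi+\tfrac12\partial_\theta^2\Phi=E-uE'+\tfrac12E'+uE''=\frac32\sum_{k\ge0}\frac{(3-k)u^k}{(k+4)!}\le\frac32\Big(\frac18+\frac u{60}+\frac{u^2}{720}-\frac{u^4}{40320}\Big).$$

We have $\frac u{60}\le\frac1{20}+\frac{u^2}{720}$ and $\frac{u^2}{360}-\frac{u^4}{40320}\le\frac7{90}$, so the right side is below $1/2$.

Let $B$ be a standard Brownian motion. By Itô's formula, $\Phi(\theta+B_r,n+r)-r/2$ is a local supermartingale. It is bounded below on $[0,v^2]$, so Fatou's lemma gives

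$$\mathbb E\,\Phi(\theta+B_{v^2},n+v^2)\le\Phi(\theta,n)+\tfrac12v^2.$$

The even moments of a standard Gaussian are at least $1$. Thus $\frac12[(\theta+v)^{2k}+(\theta-v)^{2k}]\le\mathbb E(\theta+B_{v^2})^{2k}$ for every $k$. Since $\Phi(\cdot,n+v^2)$ is a nonnegative combination of even powers, Eq.(S12) follows.

*Step 2: the conjugate of the potential.* We claim that, for all real $b$ and all $\epsilon,\eta>0$,

$$b\theta-\epsilon\Phi(\theta,n)\le\frac12\Big(\frac{b^2}\eta+\eta n\Big)\Big(5+\sqrt{2\ln_+(\eta/\epsilon)}\Big). \tag{S13}$$

We may assume $b\ne0$ and $n>0$. For $u\ge8$,

$$E(u)=\frac{e^u-1-u-u^2/2}{u^3}\ge\frac{7e^u}{8u^3}.$$

Also $7e^{4z-8}\ge z^7$ for $z\ge4$: it holds at $z=4$, and the left side has the larger logarithmic derivative. Together these give $E(z^2/2)\ge z\,e^{(z-4)^2/2}$ for $z\ge4$.

Put $z=|\theta|/\sqrt n$, $\xi=|b|/(\epsilon\sqrt n)$ and $\chi(\xi)=4+\sqrt{2\ln_+\xi}$. The left side of Eq.(S13) is at most $\epsilon n(\xi z-E(z^2/2))$. This is nonpositive when $z\ge\chi(\xi)$, so it is always at most $|b|\sqrt n\,\chi(\xi)$.

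Write $|b|=\eta\sqrt n\,e^a$. Then

$$|b|\sqrt n=\frac{b^2/\eta+\eta n}{2\cosh a},\qquad\chi(\xi)\le\chi(\eta/\epsilon)+\sqrt{2\max\{a,0\}} .$$

Since $\cosh^2a\ge1+a^2\ge\max\{1,2a\}$, Eq.(S13) follows.

*Step 3: one scalar learner.* Fix $(j,\alpha)$ and $b\in\mathbb R$. Sums in this step run over the active rounds of layer $j$. Convexity of $\Phi$ in $\theta$ and Eq.(S12) give

$$\epsilon_{j,t}\Phi(\theta+\tilde s_tv_t,n+v_t^2)\le\epsilon_{j,t}\Phi(\theta,n)+\tfrac12\epsilon_{j,t}v_t^2+\tilde s_tp_t .$$

The values $\epsilon_{j,t}$ decrease and $\Phi\ge0$. Hence the final state $(\bar\theta,\bar n)$ satisfies

$$\sum_t\tilde s_t(bv_t-p_t)\le b\bar\theta-\bar\epsilon_j\Phi(\bar\theta,\bar n)+\tfrac12\sum_t\epsilon_{j,t}v_t^2 .$$

If $s_t(p_t-\bar p_t)\le0$, then $s_t(bv_t-\bar p_t)\le\tilde s_t(bv_t-p_t)$. Otherwise $v_t\ne0$, $\tilde s_t=0$ and $\bar p_t=\operatorname{sign}(s_t)\kappa v_t^2$, so

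$$s_t(bv_t-\bar p_t)\le|s_t|\big(|bv_t|-\kappa v_t^2\big)\le\frac{b^2}{4\kappa}.$$

Therefore

$$\sum_ts_t(bv_t-\bar p_t)\le b\bar\theta-\bar\epsilon_j\Phi(\bar\theta,\bar n)+\frac12\sum_t\epsilon_{j,t}v_t^2+\frac{b^2}{4\kappa}\,\#\{t:v_t\ne0\}. \tag{S14}$$

*Step 4: adding the learners.* Telescoping $\|f_t-h\|^2$ gives, for any $h\in\mathcal H$,

$$\sum_ts_t\big(h(\mathbf x_t)-f_t(\mathbf x_t)\big)\le\frac{\|h\|^2\sqrt T}{2H}+\frac{H\sqrt T}2 . \tag{S15}$$

Summed over all $(j,\alpha)$, the terms $\frac12\sum_t\epsilon_{j,t}v_t^2$ total at most $H\sqrt T\sum_j\omega_j\le H\sqrt T/8$. The tolerance in the prediction adds at most $H\sqrt T/8$ to the sum in Eq.(S6).

To obtain Eq.(S11), use $b=0$ for every pair and $h=g_T$. The difference $g(\mathbf x_t)-g_T(\mathbf x_t)$ vanishes for $t\ge T_N$. For earlier $t$ it involves only coefficients of $g_t$, so its absolute value is at most $H$. This proves Eq.(S11). If $\|g\|\le H$, take $h=g$ instead.

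For the other bounds, assign to each $\alpha$ a number $\eta_\alpha>0$ and a layer $j(\alpha)$ that is active whenever $\phi_\alpha(\mathbf x_t)\ne0$. Use Eq.(S14) with $b=b_\alpha$ in that layer, where $\bar n=n_\alpha$, and with $b=0$ in the other layers. Use Eq.(S15) with $h=0$. The clipping terms total at most $\sum_t\|g_t\|^2/(4\kappa)\le H\sqrt T/8$. By Eq.(S13),

$$\frac{\operatorname{Reg}(g)}L\le\frac78H\sqrt T+\sum_\alpha\frac12\Big(\frac{b_\alpha^2}{\eta_\alpha}+\eta_\alpha n_\alpha\Big)\Big(5+\sqrt{2\ln_+\frac{\eta_\alpha}{\bar\epsilon_{j(\alpha)}}}\Big). \tag{S16}$$

*Step 5: choosing the assignment.* The assignment appears only in the analysis, so it may depend on the whole stream. In each case below we specify $q\ge0$, $W\ge\sqrt T$ and a distribution $\lambda$ with $\sum_\alpha n_\alpha/\lambda(I_\alpha)\le W^2$.

Let $\nu$ be uniform on $M$ rounds, one for each maximal feature set. Every nonempty $I_\alpha$ contains one of these rounds. Put

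$$\mu=\lambda+\frac\nu{1+q},\qquad\eta_\alpha=\frac H{W\mu(I_\alpha)},\qquad\text{so that}\quad\mu(I_\alpha)\ge\frac1{(1+q)M}.$$

We will choose layers for which

$$\eta_\alpha/\bar\epsilon_{j(\alpha)}\le64(1+q)^4e^{q^2/2}. \tag{S17}$$

Twice the logarithm of the right side is at most $q^2+8q+2\ln64\le(q+4)^2$. Eq.(S4) and Eq.(S16) then give

$$\frac{\operatorname{Reg}(g)}L\le\frac78H\sqrt T+HW\Big(1+\frac1{2(1+q)}\Big)(q+9)\le HW(q+15). \tag{S18}$$

**Case 1:** $q=\sqrt{2\ln M}$, $W=\max\{U,\sqrt T\}$, and $\lambda$ is the minimizer for $U$.

Assign every $\alpha$ to layer $0$, which is always active and has $\bar\epsilon_0=H/(16\sqrt T)$. Then $\eta_\alpha/\bar\epsilon_0\le16(1+q)M$, which implies Eq.(S17). This proves Eq.(S10), and also Eq.(S9) when $Q=M^2$.

**Case 2:** $q=\sqrt{\ln(N+1)}$, $W=V$, and $\lambda$ is the minimizer for $V$.

The key fact is that a basis function with a large rate occurs only in short periods. Put

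$$r_\alpha=\min\{1,V\mu(I_\alpha)/\sqrt T\},\qquad j=j(\alpha)=\lfloor\log_2(1/r_\alpha)\rfloor,$$

so that $r_\alpha\le2^{-j}<2r_\alpha$. Suppose that $\phi_\alpha(\mathbf x_\tau)\ne0$, and let $\ell$ be the length of the period containing $\tau$. Keeping only that period in the first sum of Eq.(S8) gives

$$\ell\le V^2\lambda(C_\tau)^2\le V^2\mu(I_\alpha)^2.$$

As also $\ell\le T$, we obtain $1\le\ell\le Tr_\alpha^2\le T4^{-j}$. Layer $j$ therefore exists and is active throughout this period.

Layer $j$ has at most $(N+1)T4^{-j}$ active rounds. Consequently,

$$\bar\epsilon_j\ge\frac{H\omega_j2^j}{\sqrt{(N+1)T}},\qquad\eta_\alpha\le\frac H{r_\alpha\sqrt T}\le\frac{2^{j+1}H}{\sqrt T},\qquad\frac{\eta_\alpha}{\bar\epsilon_j}\le\frac{2e^{q^2/2}}{\omega_j}.$$

Finally, $r_\alpha\ge1/((1+q)M)\ge e^{-q^2-q}$. Hence $j+2\le2(1+q)^2$ and $1/\omega_j\le32(1+q)^4$. This proves Eq.(S17), and so Eq.(S9) when $Q=N+1$. ■

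**Remark 2:** For every $\eta$, the first two terms of Eq.(S1) sum to at least $\sqrt2LH\sqrt T$. Eq.(S11) is therefore strictly smaller than Eq.(S1) for all $\eta$, $N$ and $T_N$. Moreover, Eq.(S5) gives $V\le\sqrt{MT}$. The regret is thus sublinear whenever $M\ln M=o(T)$, even if the features change in every round.

**Remark 3:** For the Gaussian kernel, $U^2\ge\sum_\alpha n_\alpha=T$. By Eq.(S10) and Proposition 1, Algorithm 1 is within $O(1+\sqrt{\ln M})$ times the minimax regret of each individual sample sequence.

### D. The Price of an Unknown Schedule

**Proposition 3:** Use the Gaussian kernel and the hinge loss. Let $N_0,M_0$ be positive integers such that $Q_0=\min\{N_0+1,M_0^2\}$ exceeds a sufficiently large absolute constant. There are arbitrarily large $T$ with the following property. For every learner that is not told the schedule, some fixed stream with $N\le N_0$ and $M\le M_0$ forces

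$$\mathbb E\sup_{g\in\mathcal G}\operatorname{Reg}(g)\ge LHV\big(\sqrt{\ln Q_0}-1\big).$$

The learner may be randomized and may know $T$, $N_0$ and $M_0$. No vanished feature returns in this stream.

**Proof 3 (Proof of Proposition 3):**

Set

$$q=\sqrt{\ln Q_0},\qquad z=q-\tfrac12,\qquad r=\lfloor Q_0/q^4\rfloor,\qquad m=\lfloor\sqrt{Q_0}\rfloor-1 .$$

There are $r$ periods of length $\ell$, and the labels are independent uniform signs. Period $k$ introduces feature $k$. All its samples equal the vector $\mathbf x^{(k)}$ with value $R$ on that feature and zero elsewhere.

Let $Z_k$ be the sum of the labels in period $k$. We *mark* feature $k$ and its period if $|Z_k|\ge z\sqrt\ell$ and fewer than $m$ features have been marked so far. A marked feature vanishes at the end of its period, and an unmarked feature stays. The schedule depends only on past labels, so Eq.(S7) applies.

The feature sets of the unmarked periods form a chain. Hence $N=r-1\le N_0$ and $M\le m+1\le M_0$. For large $Q_0$, Eq.(S5) gives

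$$V\le(m+\sqrt r)\sqrt\ell\le(1+2/q^2)\,m\sqrt\ell . \tag{S19}$$

Let $e_k$ be the unit vector proportional to $\sum_{\alpha:A_\alpha=\{k\}}\phi_\alpha(\mathbf x^{(k)})\phi_\alpha$. It vanishes on the samples of all other periods, and

$$e_k(\mathbf x^{(k)})=c_R:=\sqrt{1-e^{-2R^2/\sigma}}.$$

Take $g=H\sum_{k\text{ marked}}\operatorname{sign}(Z_k)e_k$. Each feature set contains at most one marked feature, so $g\in\mathcal G$. Also,

$$\sum_ty_tg(\mathbf x_t)=c_RH\sum_{k\text{ marked}}|Z_k|.$$

Let $\pi=\Pr(|Z_1|\ge z\sqrt\ell)$. For all large $\ell$, the central limit theorem and the Gaussian tail estimate give $\pi\ge c\,e^{-z^2/2}/z$, with an absolute constant $c>0$. Thus $r\pi/m\ge c'e^{q/2}/q^5$ for an absolute $c'>0$, and this is at least $2$ for large $Q_0$.

By Chebyshev's inequality, fewer than $m$ features are marked with probability at most $4/(r\pi)\le2/m$. Eq.(S7) now yields

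$$\mathbb E\operatorname{Reg}(g)\ge c_RLH\,(1-2/m)\,(q-\tfrac12)\,m\sqrt\ell .$$

For large $Q_0$ and then large $R$, we have $c_R(1-2/m)(q-\frac12)\ge(q-1)(1+2/q^2)$. Some fixed label vector attains at least the average regret, and its schedule satisfies Eq.(S19). ■

**Remark 4:** For large $Q_0$, Propositions 1–3 place the best ratio between the regret under an unknown schedule and the minimax regret under an announced one in the interval

$$\big[\sqrt{\ln Q_0}-1,\ \sqrt{\ln Q_0}+15\big].$$

With no restriction on $M$, the ratio is $\sqrt{\ln N_0}+O(1)$.

## S3. COMPARISON RESULTS

### A. Evolution Scenarios

We use the Gaussian kernel in these examples.

- **Nested or overlap evolution.** Suppose one feature set contains all the others, as in the overlap scenario of [1]. Then $V=\sqrt T$. The minimax regret is exactly $LH\sqrt T$, however often the features change.
- **Synchronized evolution.** Suppose the periods have pairwise incomparable feature sets and lengths $\ell_k$. Then $V=\sum_k\sqrt{\ell_k}$. Against worst-case samples, no transfer of support vectors improves on tuned restarts.
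- **Sliding windows with normalized samples.** Let period $k$ use the features $\{k,\dots,k+d-1\}$. Take $d=N+1$, equal period lengths, and $x_{t,i}^2\le\sigma/(2d)$. The standard bounds for restarting and for zero-padded kernel gradient descent are both $LH\sqrt{(N+1)T}$ over $\mathcal G$. Eq.(S10) gives $O(LH\sqrt{T\ln(N+2)})$.

To verify the last claim, put weight $1$ on one round of each period, and extra weight $d$ on each of the first and last periods. The total weight is $3d$. If $I_\alpha$ is nonempty, its weight is at least $d-\operatorname{span}(A_\alpha)$. Here the span is the largest element minus the smallest, and is zero for the empty set.

Under the law $\phi_\alpha(\mathbf x_t)^2$, features enter $A_\alpha$ independently, each with probability at most $1/d$. For $1\le k<d$, the span therefore equals $d-k$ with probability at most $k/d^2$. The expected reciprocal weight is at most $1/d+\sum_{k<d}1/d^2\le2/d$. Hence $U^2\le6T$.

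### B. Earlier Work

- **OLEF-KL** [1] is the starting point. It projects support vectors onto the current features and weights them by Jaccard similarity. Our bounds concern a different update rule.
- **FESL** [4] and **OPFES** [5] transfer a model from an old feature space to a new one, using a learned map or a kernel discrepancy. Rostamizadeh et al. [6] study linear comparators that depend on the observed features. To our knowledge, these works do not determine the regret of a given schedule.
- **Gradient descent** [7] has minimax regret $LH\sqrt T$ on a fixed Hilbert ball [8], which is the case $M=1$ of Proposition 1. Per-coordinate rates come from [9], [10]. Levy and Duchi [11] show that diagonal methods are rate-optimal on quadratically convex, sign-symmetric sets. Proposition 1 follows that principle and obtains an exact value.
- **Parameter-free methods** [12]–[15] adapt to unknown coefficients at a square-root-logarithmic cost, with matching lower bounds. We borrow Gaussian-type potentials [13], heat-equation reasoning [15], and the use of the current feature value before predicting [14]. Adding learners is from [16], and masking gradients after clipping follows [17]. The usual coordinatewise methods assign a fixed initial budget to each coordinate, which brings the dimension or a prior into the logarithm. In Eq.(S14) the cost is proportional to kernel mass, so it is summable over the whole basis. The layers then reduce $\sqrt{2\ln N}$ to the optimal $\sqrt{\ln N}$.
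- **Large kernel families** are handled in batch learning by hierarchical selection [18] and by importance sampling [19]. The estimator below is standard length-squared sampling, as used in [20]. Clipping at $\kappa v^2$ makes it bounded.

## S4. TIME ANALYSIS

We count arithmetic operations, evaluations of elementary functions and factorials, and Poisson draws at unit cost. Let $d=\max_t|\mathbf d_t|$.

**Proposition 4:** For the Gaussian kernel and any $\delta\in(0,1)$, Algorithm 1 has a randomized implementation that stores $O(td)$ numbers at round $t$ and takes $O(dT^3\operatorname{polylog}(2T/\delta))$ time per round. With probability at least $1-\delta$, all conclusions of Proposition 2 hold.

**Proof 4 (Proof of Proposition 4):**

Store the past feature sets, samples and values $s_\tau$. For any given $\alpha$, they determine the states of all $D$ layers, which can be recomputed in $O(t(d+D))$ time. They also give $f_t(\mathbf x_t)$ in $O(td)$ time.

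Draw $\alpha$ from the product Poisson law $\phi_\alpha(\mathbf x_t)^2$, and form

$$X=\phi_\alpha(\mathbf x_t)^{-2}\sum_{j\text{ active}}\bar p_{j,\alpha}.$$

Conditionally on the past and on the current sample, the mean of $X$ is the series in step 2 of Algorithm 1. Moreover, $|X|\le D\kappa=2DH\sqrt T$.

Average $\lceil2(16TD)^2\ln(2T/\delta)\rceil$ fresh draws. By Hoeffding's inequality, the error exceeds $H/(8\sqrt T)$ with probability at most $\delta/T$. A union bound shows that, with probability at least $1-\delta$, every prediction meets the required tolerance. ■

**Remark 5:** The memory is of the same order as that of OLEF-KL without decay, but the running time is much larger than its $O(td)$ per round. For the linear kernel, the series is finite and can be computed exactly in $O(dD)$ time per round. We do not provide a bounded-memory counterpart of the decay variant in [1].
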